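# Performance versus Number of Iterations for Low-Density Parity-Check Codes: Approaching Capacity in $\varepsilon^{-1-o(1)}$ Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

Khandekar and McEliece conjectured that, at a fraction $1-\varepsilon$ of capacity, codes on graphs have a density of order $\ln\frac1\varepsilon$ and are decoded in order $\frac1\varepsilon$ iterations. We prove the achievability part of this conjecture, up to a sub-polynomial factor in the number of iterations, for every memoryless binary-input output-symmetric channel whose capacity lies strictly between 0 and 1. We construct LDPC ensembles of density $O(\ln\frac1\varepsilon)$ on which sum-product decoding with the flooding schedule reaches any fixed bit error probability in $\varepsilon^{-1-o(1)}$ iterations. The ensembles are structured, are designed for the given channel, and have no punctured bits. The result refers to the limit where the block length tends to infinity with $\varepsilon$ fixed.

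## 1 Introduction

The cost of decoding a low-density parity-check (LDPC) code with the flooding schedule is a product of two factors. One is the *parity-check density*, the number of ones in the parity-check matrix per information bit. The other is the number of iterations, which also determines the delay of a parallel decoder. Khandekar and McEliece [2] conjectured that at a fraction $1-\varepsilon$ of capacity these factors scale like $\ln\frac1\varepsilon$ and $\frac1\varepsilon$, respectively.

For memoryless binary-input output-symmetric (MBIOS) channels, Sason and Urbanke [3] proved that a logarithmic density is necessary, and that it suffices under maximum-likelihood decoding. Sason and Wiechman [1] sharpened the lower bound by using all the even moments of the soft channel output. These results concern the first factor only, and they leave two questions.

*Question 1: Can LDPC codes approach the capacity of a general MBIOS channel in about $\frac1\varepsilon$ sum-product iterations?*

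*Question 2: Can they do so while keeping the smallest possible order of density?*

For the binary erasure channel (BEC), capacity-achieving ensembles are obtained by matching two scalar transfer curves [5]. For this channel, an $\Omega(\frac1\varepsilon)$ lower bound on the number of iterations was proved in [4], for standard ensembles with a non-vanishing fraction of degree-2 variable nodes. On other channels density evolution (DE) is infinite-dimensional, and the scalar matching is unavailable.

Spatially coupled ensembles achieve the capacity of every MBIOS channel [6], [7]. Recent work also treats coupled ensembles with punctured bits and fixed degrees [10], and uncoupled irregular ensembles [11]. The speed of the decoding front in a coupled chain is studied in [8], [9]. Heuristically, a uniform chain must be about $\frac1\varepsilon$ coupling windows long to absorb the rate loss at its ends, and its front advances by about $\varepsilon$ windows per iteration. This gives about $\varepsilon^{-2}$ iterations. Related delay and scaling results are known for polar codes, with a different decoder [12], [13]. We know of no earlier LDPC construction that attains the conjectured exponent on a general MBIOS channel.

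This paper answers both questions affirmatively, up to a factor $\varepsilon^{-o(1)}$ in the number of iterations. We use a short chain whose sections shrink exponentially towards both ends, so that the ends cost little. The number of checks needed at each place then depends on the shape of the front, for which we have no formula. We therefore give the chain slightly too few checks. A second, smaller chain with narrower windows decodes a small fraction of its bits and thereby pushes its front. The second chain is pushed by a third, and so on. Each chain also returns extrinsic information to the next one. Since this information is used in full, the imprecise choice of the number of checks at one level causes essentially no loss in rate.

The construction builds on spatial coupling [6] and on the idea of a cascade of shrinking graphs [5]. The count of the checks is an area argument in the spirit of [4], [6], [7], carried out with the moment expansion in [1]. The bound on the motion of the fronts adapts the sliding method for differential equations [14].

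## 2 Results for an MBIOS Channel

*Theorem 2.1:* Consider an MBIOS channel of capacity $0<C<1$. There are constants $K,\varepsilon_0>0$, depending only on $C$, with the following property. For every $0<\varepsilon<\varepsilon_0$ there is a sequence of ensembles of binary LDPC codes, with no punctured bits, such that in the limit of infinite block length:

1. The design rate is at least $(1-\varepsilon)C$.
2. The parity-check density is at most $K\ln\frac1\varepsilon$.
3. For every $0<P_{\rm b}<\frac14$, the average bit error probability of the sum-product decoder with the flooding schedule is at most $P_{\rm b}$ after
$$\left\lceil\frac1\varepsilon\exp\Big(K\sqrt{\ln\tfrac1\varepsilon\,\ln\ln\tfrac1\varepsilon}\Big)+\log_2\log_2\frac1{P_{\rm b}}\right\rceil$$
iterations.

The density has the optimal order by [3]. Multiplying the last two bounds gives the total cost.

*Corollary 2.1:* For these ensembles and any fixed $P_{\rm b}$, the flooding decoder passes at most $\varepsilon^{-1-o(1)}$ messages per information bit.

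The theorem does not remove the sub-polynomial factor, and we prove no lower bound on the number of iterations. The ensembles depend on the channel and are not specified by a pair of degree distributions alone. No attempt is made to optimize the constants.

## 3 Construction of the Ensembles

### 3.1 Notation

A channel is identified with the density of its log-likelihood ratio $l$. The perfect and useless channels are $\Delta_\infty$ and $\Delta_0$, and the communication channel is $\mathsf c$. We write $\mathsf a\succeq\mathsf b$ if $\mathsf a$ is degraded with respect to $\mathsf b$. The operations at variable and check nodes are $\circledast$ and $\boxplus$.

We use the following standard facts [15, Ch. 4]. Both operations, as well as mixtures, preserve degradation and are weakly continuous. Sequences ordered by degradation converge. The moments $M_k(\mathsf a)=\mathbb E\tanh^{2k}(l/2)$ decrease under degradation and multiply under $\boxplus$. Put
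$$u_k=1-M_k,\qquad \gamma_k=\frac1{2\ln2\cdot k(2k-1)},$$
so that $\sum_{k\ge1}\gamma_k=1$. The capacity $I$ and the equivocation $H=1-I$ satisfy
$$I=\sum_k\gamma_kM_k\le M_1,\qquad H(\mathsf a)-H(\mathsf a\circledast\mathsf b)=\sum_k\gamma_k\,u_k(\mathsf a)M_k(\mathsf b).\tag{1}$$
The second identity follows from the duality rule $H(\mathsf a\circledast\mathsf b)+H(\mathsf a\boxplus\mathsf b)=H(\mathsf a)+H(\mathsf b)$. The Bhattacharyya parameter $Z$ multiplies under $\circledast$, is subadditive under $\boxplus$, bounds the error probability, and satisfies $H\le Z\le\sqrt{u_1}$.

Let $\mu=\int w(b)\,\mathsf a(b)\,db$ be a finite positive combination of channels. Take a Poisson collection of independent messages with intensity $\mu$. Let $\Pi^\circledast(\mu)$ and $\Pi^\boxplus(\mu)$ be the results of combining them at a variable node and at a check node. Then
$$Z(\Pi^\circledast(\mu))=e^{-\int w\,(1-Z(\mathsf a))},\qquad M_k(\Pi^\boxplus(\mu))=e^{-\int w\,u_k(\mathsf a)}.\tag{2}$$
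Extend $M_k$ linearly to intensities. If $\mathsf x=\mathsf q\circledast\Pi^\circledast(\mu)$ and $\mu$ varies, then (1) gives
$$dH(\mathsf x)=-\sum_k\gamma_k\,u_k(\mathsf x)\,dM_k(\mu).\tag{3}$$

For $\eta\ge0$ define
$$D_\eta\mathsf a=e^{-\eta}\mathsf a+(1-e^{-\eta})\Delta_\infty .$$
Then $H(D_\eta\mathsf a)=e^{-\eta}H(\mathsf a)$ and $D_\eta\mathsf a\circledast D_{\eta'}\mathsf b=D_{\eta+\eta'}(\mathsf a\circledast\mathsf b)$. Adding mass $\eta$ to $\mu$ turns $\Pi^\circledast(\mu)$ into a channel that is $\succeq D_\eta\Pi^\circledast(\mu)$. We write $\operatorname{dist}(\mathsf a,\mathsf b)\le\eta$ if $\mathsf a\succeq D_\eta\mathsf b$ and $\mathsf b\succeq D_\eta\mathsf a$. This relation obeys the triangle inequality.

### 3.2 The graph

Put $\xi=C\varepsilon/20$ and $B=\ln\frac1\xi$. Throughout, $\xi$ is sufficiently small in terms of $C$. Define
$$r=\Big\lceil\frac{2300B}{(1-C)^2}\Big\rceil,\qquad J=\Big\lceil\sqrt{B/\ln B}\,\Big\rceil,\qquad \delta=\tfrac12\xi^{1/J},\qquad L=\frac{500rJ}{\delta},$$
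$$W_j=L^{-j},\qquad \rho_j=\frac r{W_j},\qquad \theta=W_{J+1},\qquad s_j=(J+2-j)\theta .$$
As $\xi\to0$, we have $\delta\to0$ and $\delta/\xi\to\infty$. Numbers of nodes are given in units of a scale parameter $N\to\infty$.

**Variable nodes.** A variable node belongs to one or more consecutive levels among $1,\dots,J+1$, and has a real position in each of them. The positions in level 1 have density $\nu_1(\tau)=\frac12e^{-|\tau|}$.

For $j\le J$, each node of level $j$ independently joins level $j+1$ with probability $\delta$. Its position there is its level-$j$ position plus an independent uniform variable on $[-2W_j,2W_j]$. Level $j+1$ also receives equally many new nodes, with the same distribution of positions.

Thus the position density $\nu_j$ of level $j$ has mass $(2\delta)^{j-1}$, and $\ln\nu_j$ is 1-Lipschitz. The total mass $\bar\nu$ of the variable nodes lies in $[1,2]$.

**Check nodes.** Let $m_j=a_j\nu_j$, where the functions $a_1,\dots,a_J$, with values in $(0,1]$, are defined in Section 3.3. For $j\le J$, the level-$j$ checks have position density $e^{\rho_js_j}m_j(b)$.

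Delete all variable nodes that belong to level $J+1$ or have a position outside $[-B,B]$. Join a level-$j$ check at $b$ to each remaining level-$j$ variable node at $\tau\in[b-2W_j,b]$, independently with probability $\rho_j/(N\nu_j(\tau))$. The mean degree of such a check is at most $2r$.

Finally, attach to the remaining variable nodes an independent random regular graph, with variable degree 5 and check degree $\lceil1/\xi\rceil$. Its checks are called the *final checks*.

Without the final checks this is an inhomogeneous random graph with a bounded kernel, so its fixed-depth neighborhoods converge to a multitype Poisson tree [16]. The final checks add regular branching to this tree. The limiting performance after any fixed number of iterations is therefore given by DE [15]. In DE, deleted nodes can be treated as known bits.

### 3.3 A reference system

We define the $a_j$ through a system that is driven by an external clock $t$. It serves only for design and analysis. In this system, level-$j$ variable nodes at positions $\le t-W_j$ are *pinned*, meaning revealed. Level-$j$ checks at positions $>t+W_j$ are switched off. Every check is disturbed by a binary symmetric channel $\mathsf n$ with crossover probability $\xi^2$.

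Fix a depth $d\le J$, and suppose that $a_1,\dots,a_d$ are defined. Nodes of level $d+1$ are pinned when their position in that level is at most $t$. Accordingly, put $\mathsf g_{d+1}(\tau)=\Delta_\infty$ for $\tau\le t$, and $\mathsf g_{d+1}(\tau)=\Delta_0$ otherwise.

A *state* is a family of check messages $\mathsf y_j(b)$, for $j\le d$ and $b\in\mathbb R$. Given a state, the information from the level-$j$ checks is
$$\mathsf e_j(\tau)=\Pi^\circledast\Big(\rho_j\int_\tau^{t+W_j}\frac{m_j(b)}{\nu_j(\tau)}\,\mathsf y_j(b)\,db\Big),\qquad t-W_j<\tau\le t+W_j.\tag{4}$$
We set $\mathsf e_j=\Delta_\infty$ to the left of this window and $\mathsf e_j=\Delta_0$ to its right.

The information from deeper levels is $\mathsf f_j$, where
$$\mathsf f_j(\tau)=(1-\delta)\Delta_0+\frac{\delta}{4W_j}\int_{\tau-2W_j}^{\tau+2W_j}\mathsf g_{j+1}(\sigma)\,d\sigma,\qquad \mathsf g_j=\mathsf e_j\circledast\mathsf f_j.\tag{5}$$
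The information from the channel and the earlier levels is $\mathsf p_j$, where
$$\mathsf p_1=\mathsf c,\qquad \mathsf p_{j+1}(\sigma)=\tfrac12\mathsf c+\tfrac12\int\pi_j(\tau|\sigma)\;\mathsf p_j(\tau)\circledast\mathsf e_j(\tau)\,d\tau.\tag{6}$$
Here $\pi_j(\cdot|\sigma)$ is the probability density proportional to $\nu_j$ on $[\sigma-2W_j,\sigma+2W_j]$.

Given the level-$j$ position of a node, its earlier and later positions are independent. Hence the average message of the level-$j$ nodes at $\tau$ is
$$\mathsf x_j(\tau)=\mathsf p_j(\tau)\circledast\mathsf e_j(\tau)\circledast\mathsf f_j(\tau).$$
The updated state $\mathcal T_t\mathsf y$ is
$$(\mathcal T_t\mathsf y)_j(b)=\mathsf n\boxplus\Pi^\boxplus\Big(\rho_j\int_{-\infty}^b\mathsf x_j(\tau)\,d\tau\Big)\qquad\text{for }b\le t+W_j,\tag{7}$$
and it is $\Delta_0$ for $b>t+W_j$. Pinned inputs have no effect in (7), so the integral may be restricted to $\tau>t-W_j$.

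The map $\mathcal T_t$ is monotone. Its iterates from the useless state converge to a fixed point $\mathsf y^t$, and
$$\mathcal T_t\mathsf z\succeq\mathsf z\quad\Longrightarrow\quad\mathsf y^t\succeq\mathsf z.\tag{8}$$
A superscript $t$ marks quantities computed from this fixed point. They all improve as $t$ increases. For every state, downward induction in (5) gives
$$\mathsf g_j(\tau)=\Delta_\infty\ \text{ for }\tau\le t-W_j,\qquad \mathsf g_j(\tau)=\Delta_0\ \text{ for }\tau>t+3W_j.\tag{9}$$

We can now define the $a_j$ recursively. Let $\mathsf p_1^*(t)=\mathsf c$. For $j\ge2$, let $\mathsf p_j^*(t)$ be $\mathsf p_j^t(t)$ in the system of depth $j-1$. Set
$$a_j(t)=e^{-\delta/2}H(\mathsf p_j^*(t)).\tag{10}$$
By (6), $\mathsf p_j\preceq\mathsf c$ and $\frac12(1-C)\le H(\mathsf p_j)\le1-C$.

## 4 Proof of Theorem 2.1

### 4.1 A homogeneous interval

*Lemma 4.1:* Let $\ell=r/2$, let $\frac13(1-C)\le a\le1$, and let $\mathsf q$ be a channel. Suppose that on $[0,\ell]$
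$$\mathsf e_\tau=\Pi^\circledast\Big(a\int_\tau^\ell\mathsf y_b\,db\Big),\qquad \mathsf x_\tau=\mathsf q\circledast\mathsf e_\tau,\qquad \mathsf y_b=\mathsf n\boxplus\Pi^\boxplus\Big(\int_0^b\mathsf x_\tau\,d\tau\Big).$$

(a) If $H(\mathsf q)\ge a+2\xi$, then $M_1(\mathsf y_b)\le\xi^6$ for $b\ge\ell/2$.

(b) If $H(\mathsf q)\le a-2\xi$, then $Z(\mathsf e_\tau)\le\xi^6$ for $\tau\le\ell/2$.

*Proof:* By (1)–(3),
$$\frac d{d\tau}H(\mathsf x_\tau)=a\sum_k\gamma_k\,u_k(\mathsf x_\tau)M_k(\mathsf y_\tau)=-a\frac d{d\tau}I(\mathsf y_\tau).$$
This gives the conservation law
$$H(\mathsf x_\tau)+aI(\mathsf y_\tau)=H(\mathsf x_0)+aI(\mathsf n)=H(\mathsf q)+aI(\mathsf y_\ell).\tag{11}$$
Also $I(\mathsf n)\ge1-\xi$.

The function $M_1(\mathsf y_\tau)$ is non-increasing. Let $\tau^*$ be the last point at which it is at least $\frac12$. Before $\tau^*$ we have $1-Z(\mathsf y_\tau)\ge\frac14$. After $\tau^*$ we have $I(\mathsf y_\tau)<\frac12$, so (11) gives $H(\mathsf x_\tau)\ge a/3$, and hence $u_1(\mathsf x_\tau)\ge a^2/9$. With $c_0=(1-C)^2/81$, equation (2) yields
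$$Z(\mathsf e_\tau)\le e^{-c_0(\tau^*-\tau)}\ \ (\tau\le\tau^*),\qquad M_1(\mathsf y_b)\le e^{-c_0(b-\tau^*)}\ \ (b\ge\tau^*).\tag{12}$$

In case (a), (11) gives $H(\mathsf x_0)\ge\xi$, so $c_0\tau^*\le B$ by (12). In case (b), it gives $I(\mathsf y_\ell)\ge\xi$, so $c_0(\ell-\tau^*)\le B$. Since $c_0\ell/2\ge7B$, both claims follow from (12). ∎

### 4.2 The fronts do not jump

The next lemma is the main step. It shows that a small advance of the clock moves every front by a comparably small distance.

*Lemma 4.2:* In the system of depth $d$, $1\le d\le J$, let $0<h\le\theta$ and $h_j=(d+2-j)h$. Then
$$\mathsf y_j^{t+h}(b+h_j)\succeq\mathsf y_j^t(b).\tag{13}$$
Moreover, for all $t,t',\sigma,\sigma'$,
$$\operatorname{dist}\big(\mathsf p_{d+1}^t(\sigma),\mathsf p_{d+1}^{t'}(\sigma')\big)\le\frac{5|t-t'|+2|\sigma-\sigma'|}{W_d}.\tag{14}$$

*Proof:* We use induction on $d$. The function $a_1$ is constant. By (10), and by (14) at smaller depths, $\ln a_j$ is $7/W_{j-1}$-Lipschitz for every $j\le d$.

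Unprimed quantities refer to $\mathsf y^t$ at time $t$. Primed quantities are computed at time $t+h$ from the shifted state $\mathsf y'_j(b)=\mathsf y^t_j(b-h_j)$. We show that $\mathcal T_{t+h}\mathsf y'\succeq\mathsf y'$. Note that $h\le h_j\le2Jh$ and $h_j-h_{j+1}=h$.

*Step 1: information from the same level.* The intensity in (4) has mass at most $3r$. Shifting both $b$ and $\tau$ by $h_j$ multiplies it by at most $\exp(9h_j/W_{j-1})$. Since $h_j\ge h$, no further node is pinned and no further check is switched on in the shifted coordinates. Therefore, for all $\tau$,
$$\mathsf e'_j(\tau+h_j)\succeq D_{\alpha_j}\mathsf e_j(\tau),\qquad \alpha_j=\frac{108\,rJh}{W_{j-1}}.\tag{15}$$
Put $\beta_j=3h/W_{j-1}$. The choice of $L$ gives
$$\alpha_j+\beta_j\le\frac{\delta h}{4W_j}.\tag{16}$$

*Step 2: information from earlier levels.* Let $\pi,\pi'$ be probability densities at total variation distance $\zeta\le\frac12$, and let $\mathsf k(\tau)\preceq\mathsf c$ for all $\tau$. Then
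$$\tfrac12\mathsf c+\tfrac12\int\pi'\mathsf k\ \succeq\ \tfrac{1-\zeta}2\mathsf c+\tfrac12\int\pi\mathsf k+\tfrac\zeta2\Delta_\infty\ \succeq\ D_{2\zeta}\Big(\tfrac12\mathsf c+\tfrac12\int\pi\mathsf k\Big).\tag{17}$$
For the first relation, replace the part weighted by $(\pi'-\pi)_+$ by perfect channels, and replace mass $\zeta/2$ of $\mathsf c$ by the part weighted by $(\pi-\pi')_+$. For the second, make a fraction $\zeta$ of the integral perfect and use $1-\zeta\ge e^{-2\zeta}$.

We claim that for $j\le d+1$ and all $\tau$,
$$\mathsf p'_j(\tau+h_j)\succeq D_{\beta_j}\mathsf p_j(\tau).\tag{18}$$
This is clear for $j=1$. For the induction step, note that
$$\pi_j(\tau+h_j|\sigma+h_{j+1})\ge e^{-2h_j}\pi_j(\tau|\sigma)$$
outside an interval of length $h$, and that $\pi_j\le1/(2W_j)$. The two densities are thus at distance at most $2h_j+h/(2W_j)\le h/W_j$. Inserting (15), (17) and (18) into (6) proves the claim for $j+1$, because
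$$\alpha_j+\beta_j+2h/W_j\le\beta_{j+1}.$$

*Step 3: information from deeper levels.* We prove by downward induction that
$$\mathsf g'_j(\tau+h_j)\succeq\mathsf g_j(\tau)\qquad\text{for all }\tau.\tag{19}$$
For $j=d+1$ this is an equality. If it holds for $j+1$, then (5) gives $\mathsf f'_j(\tau+h_j)\succeq\mathsf f_j(\tau+h)$.

For $\tau\le t-W_j$, the right side of (19) is perfect. For $\tau>t+W_j$, both $\mathsf e_j(\tau)$ and $\mathsf e'_j(\tau+h_j)$ are useless. In that case $\mathsf f_j(\tau+h)\succeq\mathsf f_j(\tau)$, since the slice entering the integral in (5) is useless by (9).

Now let $|\tau-t|\le W_j$. When $\tau$ moves to $\tau+h$, the integral in (5) loses a perfect slice and gains a useless one, again by (9). With (16), this gives
$$\mathsf f_j(\tau)=\mathsf f_j(\tau+h)+\frac{\delta h}{4W_j}(\Delta_\infty-\Delta_0)\ \preceq\ D_{\alpha_j+\beta_j}\mathsf f_j(\tau+h).$$
Together with (15), this proves (19). Together with (15) and (18), it also proves
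$$\mathsf x'_j(\tau+h_j)\succeq\mathsf p_j(\tau)\circledast\mathsf e_j(\tau)\circledast D_{\alpha_j+\beta_j}\mathsf f_j(\tau+h)\succeq\mathsf x_j(\tau).$$

*Step 4: conclusion.* We have shown that $\mathsf x'_j(\tau+h_j)\succeq\mathsf x_j(\tau)$ for all $\tau\le t+W_j$. If the check at $b+h_j$ is on at time $t+h$, then $b\le t+W_j$. Hence (7) gives $\mathcal T_{t+h}\mathsf y'\succeq\mathsf y'$, and (13) follows from (8).

By (17), changing $\sigma$ by $h$ at a fixed time changes $\mathsf p_{d+1}$ by a distance of at most $2h/W_d$. By (13) and (18),
$$\mathsf p^{t+h}_{d+1}(\sigma)\succeq D_{3h/W_d}\,\mathsf p^t_{d+1}(\sigma-h)\succeq D_{5h/W_d}\,\mathsf p^t_{d+1}(\sigma).$$
Also $\mathsf p^t_{d+1}\succeq\mathsf p^{t+h}_{d+1}$. Summing over small steps proves (14). ∎

From here on the depth is $J$. For $h=\theta$, the shifts in (13) are the numbers $s_j$.

### 4.3 Each front stays inside its window

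*Lemma 4.3:* For every $t$ and $j\le J$,
$$M_1(\mathsf y^t_j(b))\le\xi^6\ \text{ for }b\ge t+\tfrac34W_j,\qquad Z(\mathsf e^t_j(\tau))\le\xi^6\ \text{ for }\tau\le t-\tfrac34W_j.$$

*Proof:* Write $\mathsf p^*=\mathsf p_j^*(t)$. By (9) and induction on the iterates, levels $1,\dots,j-1$ lie, in the degradation order, between the systems of depth $j-1$ at times $t-W_j$ and $t+3W_j$. Thus (14) gives
$$\operatorname{dist}(\mathsf p^t_j(\tau),\mathsf p^*)\le17/L\le0.01\,\delta\qquad\text{for }|\tau-t|\le W_j.$$
For $j=1$ this is trivial. For $b$ and $\tau$ in the same window, the Lipschitz bounds give
$$\Big|\ln\frac{m_j(b)}{\nu_j(\tau)}-\ln a_j(t)\Big|\le9/L\le0.01\,\delta.$$

On $[t+W_j/2,\,t+W_j]$, equations (5) and (9) give $\mathsf f^t_j\succeq D_{0.4\delta}\Delta_0$. So on this interval
$$\mathsf p^t_j\circledast\mathsf f^t_j\succeq\mathsf q:=D_{0.41\delta}\mathsf p^*,\qquad \frac{m_j(b)}{\nu_j(\tau)}\le a:=e^{-0.49\delta}H(\mathsf p^*).$$
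After rescaling by $\rho_j$, the interval has length $r/2$. Compare level $j$ with the system of Lemma 4.1 for this $(\mathsf q,a)$, iterating both from the useless state. The first bound holds for every iterate, since each iterate is degraded with respect to the limit. The checks of level $j$ also have additional inputs from the left. By induction, each iterate of level $j$ is degraded with respect to the homogeneous iterate, and so is its limit. Since $H(\mathsf q)=ae^{0.08\delta}\ge a+2\xi$, Lemma 4.1(a) gives the first claim.

On $(t-W_j,\,t-W_j/2]$ we have $\mathsf f^t_j\preceq D_{0.6\delta}\Delta_0$. So on this interval
$$\mathsf p^t_j\circledast\mathsf f^t_j\preceq\mathsf q:=D_{0.59\delta}\mathsf p^*,\qquad \frac{m_j(b)}{\nu_j(\tau)}\ge a:=e^{-0.51\delta}H(\mathsf p^*).$$
The homogeneous update for this $(\mathsf q,a)$ ignores the checks further to the right, and therefore degrades $\mathsf y^t_j$. As in (8), the homogeneous fixed point reached from the useless state is degraded with respect to $\mathsf y^t_j$. Since $H(\mathsf q)=ae^{-0.08\delta}\le a-2\xi$, Lemma 4.1(b) gives the second claim. ∎

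### 4.4 The rate

The choice (10) locates each front only roughly. The next lemma shows that the total number of checks nevertheless exceeds the Shannon limit by only $O(\xi)$.

*Lemma 4.4:* The total mass of the checks of levels $1,\dots,J$ in the ensemble is at most $\bar\nu(1-C)+7\xi$.

*Proof:* Let $V(t)$ be the equivocation of a variable node, given the channel output and all its messages in the reference system, integrated over all variable nodes. Then $0\le V(t)\le\bar\nu(1-C)$.

For a level-$j$ check at $b$, put
$$\Lambda_k=\rho_j\int_{-\infty}^b u_k(\mathsf x^t_j(\tau))\,d\tau,\qquad M_k=M_k(\mathsf y^t_j(b)),\qquad \Psi_k=(1+\Lambda_k)M_k.$$
If the check is on, then $M_k=M_k(\mathsf n)e^{-\Lambda_k}$. If it is off, then $M_k=\Psi_k=0$. Primes now denote values at time $t+\theta$.

Pass from $t$ to $t+\theta$ in two stages. First pin the new nodes, which can only lower $V$. Then interpolate linearly between the old and the new check messages. During the interpolation, each variable node is degraded with respect to its final state. Hence (3) gives
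$$V(t)-V(t+\theta)\ge\sum_j\int m_j(b)\sum_k\gamma_k\,\Lambda'_k\,(M'_k-M_k)\,db.\tag{20}$$

Suppose the check is already on at time $t$. By (13),
$$\Lambda'_k(b)\ge\Lambda_k(b-s_j)\ge\Lambda_k(b)-\rho_js_j.$$
Therefore
$$\Psi'_k-\Psi_k=M_k(\mathsf n)\int_{\Lambda'_k}^{\Lambda_k}ze^{-z}\,dz\le(\Lambda'_k+\rho_js_j)(M'_k-M_k).$$
If instead the check is switched on during this step, then Lemma 4.3 gives
$$\Psi'_k-\Psi_k=(1+\Lambda'_k)M'_k\le\Lambda'_k(M'_k-M_k)+\xi^6.$$

Sum over $t\in\theta\mathbb Z$. Each check is switched on once, and both $\Psi_k$ and $M_k$ go from $0$ to $M_k(\mathsf n)$. Thus (20) yields
$$\bar\nu(1-C)\ge\sum_j\big(I(\mathsf n)-\rho_js_j-\xi^6\big)\int m_j.\tag{21}$$

We have $\int m_j\le(2\delta)^{j-1}$, so $\sum_j\int m_j\le2$. Using $s_j\le2J\theta$ and $(2\delta)^J=\xi$,
$$\sum_j\rho_js_j\int m_j\le2rJ\theta L\sum_{j=1}^J(2\delta L)^{j-1}\le\frac{4rJ\,\xi}{2\delta L}\le\xi.$$
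By (21), $\sum_j\int m_j\le\bar\nu(1-C)+5\xi$. Since $\rho_js_j\le1$, the factors $e^{\rho_js_j}\le1+2\rho_js_j$ add at most $2\xi$. ∎

Level $J+1$ has mass $\xi$, and the nodes with a position outside $[-B,B]$ have mass at most $4\xi$. The final checks lower the rate by at most $5\xi$. The design rate is therefore at least
$$1-\frac{\bar\nu(1-C)+7\xi}{\bar\nu-5\xi}-5\xi\ \ge\ C-18\xi\ \ge\ (1-\varepsilon)C.$$
There are at most $2r+5$ edges per code bit. This proves parts 1 and 2 of Theorem 2.1.

### 4.5 The number of iterations

We now turn to the actual decoder, which has no clock, no pins and no noise $\mathsf n$. At first we ignore the final checks, whose messages can only improve DE.

Let $\hat{\mathsf y}_j(b)$ be the density of the messages from a level-$j$ check at $b$. A variable node at $\tau$ receives from level $j$ the information
$$\hat{\mathsf e}_j(\tau)=\Pi^\circledast\Big(e^{\rho_js_j}\rho_j\int_\tau^{\tau+2W_j}\frac{m_j(b)}{\nu_j(\tau)}\,\hat{\mathsf y}_j(b)\,db\Big).$$
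Since the degrees are Poisson, excluding the outgoing edge does not change these laws.

We claim that after $i+1$ iterations, with $t=-B-1+i\theta$,
$$\hat{\mathsf y}_j(b)\preceq e^{-\rho_js_j}\mathsf y^t_j(b)+(1-e^{-\rho_js_j})\Delta_0\qquad\text{for all }b,\tag{22}$$
$$Z(\hat{\mathsf e}_j(\tau))\le\xi^6\qquad\text{for }-B\le\tau\le t-W_j.\tag{23}$$

For $i=0$, every check that is on in the reference system has only deleted neighbors, so (22) holds. The range in (23) is empty.

Assume both claims at time $t$. The factor $e^{\rho_js_j}$ in the number of checks cancels the factor $e^{-\rho_js_j}$ in (22). Hence
$$\hat{\mathsf e}_j(\tau)\preceq\mathsf e^t_j(\tau)\qquad\text{for }\tau>t-W_j.$$
Since $\theta\le W_j/4$, Lemma 4.3 and the monotonicity of DE give (23) at time $t+\theta$.

Next consider the inputs of a check. A node that is not pinned in the reference system sends a message at least as good as its reference message. A node that is pinned in some level is either deleted or, by (23), has error probability at most $\xi^6$. The pinned neighbors form an independent Poisson collection of mean at most $2r$. Their parity thus has error probability at most $2r\xi^6\le\xi^2$, so its channel is at least as good as $\mathsf n$. The next iteration therefore produces
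$$\hat{\mathsf y}_j(b)\preceq\mathsf y^t_j(b)\qquad\text{for all }b.$$

With probability $e^{-\rho_js_j}$, a check at $b$ has no other neighbor in $(b-s_j,b]$. On that event its inputs are distributed as a subcollection of the inputs of a check at $b-s_j$. Its message is then at least as good as $\mathsf y^t_j(b-s_j)$, and $\mathsf y^t_j(b-s_j)\preceq\mathsf y_j^{t+\theta}(b)$ by (13). This proves (22) at time $t+\theta$ and completes the induction.

Once $t\ge B+1$, every code bit receives information with Bhattacharyya parameter at most $\xi^6$. The number of iterations up to this point is at most
$$\frac{2B+2}{\theta}+2=O\big(B\,(1000rJ)^{J+1}\,\xi^{-1-1/J}\big)=\frac1\xi\exp\big(O(\sqrt{B\ln B})\big).$$

It remains to use the final checks. Let $z$ be the Bhattacharyya parameter of the messages entering them, so that $z\le\xi^6$ at this point. One further iteration replaces $z$ by at most
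$$\xi^6\big(\lceil1/\xi\rceil z\big)^4\le z^4.$$
The bit error probability is at most $z$. It falls below $P_{\rm b}$ within $\lceil\log_2\log_2(1/P_{\rm b})\rceil$ further iterations. This proves part 3 of Theorem 2.1. ∎

## 5 Parallel Channels and Punctured LDPC Codes

The constants in Theorem 2.1 depend on the channel only through its capacity. The result therefore carries over to the parallel channels considered in [1].

*Corollary 5.1:* Suppose that fixed fractions of the code bits are sent over finitely many independent MBIOS channels, with average capacity $0<\bar C<1$. Then Theorem 2.1 holds with $\bar C$ in place of $C$.

*Proof:* Apply the theorem to the mixture of the channels, with the index of the channel known at the receiver. This is an MBIOS channel of capacity $\bar C$. Assign the variable nodes to the transmitted positions by a uniformly random permutation. In any fixed neighborhood the assignments are asymptotically independent, so DE coincides with DE for the mixture. ∎

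Random puncturing at a fixed rate is the special case in which one of the channels is useless. For each puncturing rate below 1 and each MBIOS channel with $0<C<1$, there are thus punctured LDPC ensembles that operate at a fraction $1-\varepsilon$ of capacity, with $O(\ln\frac1\varepsilon)$ edges per information bit and $\varepsilon^{-1-o(1)}$ iterations.
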